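# THE OPTIMAL REGRET OF SIZE-AWARE LLM CACHING FOR EVERY POPULARITY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response cache spares a Large Language Model (LLM) from recomputing repeated queries. Learning what to store is difficult because queries differ in length, a query reveals its cost only when it misses, and an evicted answer returns only through another miss. Existing regret bounds have the right order in the horizon $T$, but they grow with the number of queries or with the inverse of the smallest popularity. We determine the minimax regret over unknown costs in $[0,1]$, up to logarithmic factors, for every popularity distribution, list of sizes, capacity and horizon. It equals $\tilde\Theta(\ell_T+\sqrt{\kappa_TT})$ for two explicit quantities: $\ell_T$ measures the cost of filling the cache, and $\kappa_T$ measures the competition for its space. One stream algorithm attains this rate knowing only the capacity. The lower bound holds even for policies that know everything except the costs.

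## 1 INTRODUCTION

LLM services receive many repeated queries, and storing answers avoids paying for them twice. A query is worth its popularity times its processing cost, and both must be learned while serving. Since entries have different lengths, the best cache solves a knapsack problem with unknown values.

Zhu et al. (2023) introduced this learning problem for equal sizes. Anonymous (n.d.) extended it to unequal sizes. Theorem 2 of that paper states a regret of $O\big((\ell/p^*)\sqrt T\log^2(NT)\big)$, where $N$ is the number of queries, $\ell$ is the largest number that fit together, and $p^*\le1/N$ is the smallest popularity. The best bound we know of is due to Yang et al. (2025):
$$\tilde O\Big(\sqrt{N\min\{\ell,N-\ell_{\min}\}\,T}\Big),$$
where $\ell_{\min}$ is the smallest cardinality of an inclusion-maximal cache. The accompanying lower bound is $\Omega(\sqrt T)$, from an instance with two queries. These results leave open how the regret depends on sizes and popularities. We answer this question up to logarithmic factors.

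**Algorithmic Framework.** Our algorithm has three components. 1) *Elimination*: it explores with caches that are nearly optimal under its estimates. 2) *Greedy exclusion*: within each size class, it selects caches that leave out as many unexplored queries as possible. 3) *Cheap tours*: it modifies and reorders these caches so that moving between them requires few reloads.

**Theoretical Analysis.** Theorem 1 gives regret $\tilde O(\ell_T+\sqrt{\kappa_TT})$. This is at most $\tilde O(\sqrt{\ell T})$, has no factor of $N$ or $1/p^*$, and can be much smaller still. Theorem 2 matches it separately for each popularity distribution and each list of sizes. For uniform popularity, unit sizes and $N>2\ell$, we improve on Anonymous (n.d.) by a factor of $N^{3/2}$ and on Yang et al. (2025) by a factor of $N$, up to logarithms.

## 2 RELATED WORK

For equal sizes, Liu et al. (2025a;b) reduce the regret of Zhu et al. (2023) to $\tilde O(\sqrt{NT})$, the second paper in a semantic caching model. Yang et al. (2025) is the closest work to ours and also gives a gap-dependent bound. Our device of fixing a target cache and waiting for its queries to arrive comes from Anonymous (n.d.). Mhaisen et al. (2022) study unequal file sizes with adversarial requests and fully observed utilities. There the uncertainty lies in the requests, whereas our $\sqrt{\kappa_TT}$ lower bound comes entirely from hidden costs.

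The problem resembles a combinatorial semi-bandit (Kveton et al., 2015; Kim et al., 2025) whose action is the set of uncached queries. We borrow elimination from Even-Dar et al. (2006), exploration within a near-optimal set from Dudík et al. (2011), and harmonic sampling durations from Audibert et al. (2010). Cuvelier et al. (2021) use knapsack programs with an extra counter, as we do. Our change-of-measure step follows Auer et al. (2002).

Several tools come from knapsack theory and additive combinatorics. Truncating sizes at the overflow is the idea behind knapsack-cover inequalities (Carr et al., 2000). Separating high-value items from a greedily packed remainder is due to Ibarra & Kim (1975). Erdős & Sárközy (1992) used sunflowers to find disjoint sets with equal sums, and dissociated sets are standard (Tao & Vu, 2006).

## 3 SIZE-AWARE CACHING SETTING

**Queries and costs.** Each query $q$ in a set $\mathcal Q$ of $N$ queries has an integer size $S(q)\ge1$, counted in tokens and revealed when $q$ is first processed. The capacity is an integer $M$. Longer queries can never be stored, so we ignore them and assume $S(q)\le M$.

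In each round a query $q_t\sim P$ arrives with a cost in $[0,1]$ of conditional mean $C^*(q_t)$. These pairs are i.i.d. across rounds. The cost is paid and observed only on a miss. Put $v(q)=P(q)C^*(q)$. For any function $f$ on queries, write $f(X)=\sum_{q\in X}f(q)$.

**Stream cache and objective.** A set $\mathcal M$ is *feasible* if $S(\mathcal M)\le M$. The cache starts empty, stays feasible, and satisfies $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\}$. With $\mathcal M^*$ a feasible maximizer of $v$,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(v(\mathcal M^*)-v(\mathcal M_t)\big).$$
The *size classes* are $\mathcal Q_j=\{q:2^j\le S(q)<2^{j+1}\}$. There are $J=\lfloor\log_2M\rfloor+1$ of them. Tildes hide powers of $\log(2MT)$.

**Contention.** An infeasible set $X$ has *overflow* $D(X)=S(X)-M>0$. A *cover* of $X$ is a subset whose removal makes $X$ feasible. Let
$$w_X(q)=\min\{1,S(q)/D(X)\}$$
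be the share of the overflow cleared by evicting $q$. Every cover $Z$ has $w_X(Z)\ge1$.

**Definition 1.** A *contest* is a pair $(X,A)$ in which $X$ is infeasible, $\emptyset\ne A\subseteq X$, and any $\lceil|A|/2\rceil$ members of $A$ form a cover of $X$. For $\mathcal Q'\subseteq\mathcal Q$ and weights $\omega\ge0$, let
$$\kappa(\mathcal Q',\omega)=\max_{\text{contests }(X,A),\ X\subseteq\mathcal Q'}\ |A|\cdot\min_{q\in X}\frac{\omega(q)}{w_X(q)},$$
with value $0$ if there is no contest. Define
$$\kappa_T=\kappa\big(\{q:P(q)\ge1/T\},P\big),\qquad \ell_T=\max_{\mathcal M\text{ feasible}}\sum_{q\in\mathcal M}\min\{1,TP(q)\}.$$

The factor $|A|$ counts the queries among which there is a real choice. The second factor measures how expensive the costs can make every way of clearing the overflow.

**Comparison with previous parameters.** Clearly $\ell_T\le\min\{\ell,T\}$. Appendix A shows that
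$$\kappa_T\le3\ell_T\qquad\text{and}\qquad\kappa_T\le2(N-\ell_{\min}).\tag{1}$$

## 4 ALGORITHM

The algorithm maintains a feasible *target*. It evicts everything outside the target and stores each target query when that query next arrives. Changing the target from $B$ to $B'$ counts as $|B'\setminus B|$ *insertions*.

### 4.1 Exploration Plans

Fix a ground set $\mathcal Q'$ and take all caches and size classes within it. Let $\mathrm{OPT}(\omega)$ be the largest weight of a feasible set, and put $\mathrm{gap}_\omega(\mathcal M)=\mathrm{OPT}(\omega)-\omega(\mathcal M)$. A *plan* is a list of targets with durations.

**Algorithm 1: Plan$(\omega,\Delta,t)$.** Let $\mathcal C$ be the family of feasible sets with $\mathrm{gap}_\omega\le\Delta$. For each size class $\mathcal Q_j$:

1. Set $Z_0=\mathcal Q_j$. For $i=1,2,\dots$, choose $\mathcal M^i\in\mathcal C$ maximizing the cardinality of $Y_i=Z_{i-1}\setminus\mathcal M^i$. If $Y_i$ is empty, discard this step and stop. Otherwise set $Z_i=Z_{i-1}\setminus Y_i$.
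2. If step $i=1$ was kept, hold $\mathcal M^1$ for $t$ rounds.
3. For each $b\ge1$, apply the tour construction of Lemma 3 to the pairs $(\mathcal M^i,Y_i)$ with $2^b\le i<2^{b+1}$. Hold each resulting cache for $\lceil t/2^b\rceil$ rounds.

### 4.2 Stream Elimination

**Algorithm 2.** For $n=1,2,4,\dots$, run the following *stage* on rounds $n,\dots,2n-1$, stopping when those rounds run out. Here $C_0$ is a large absolute constant.

1. Put $\lambda=3\ln(2Mn)$. Let $\mathcal Q'$ be the set of queries seen at least $32\lambda$ times so far, and let $\bar P$ be four times their empirical frequency. Let $\bar\ell$ be the largest cardinality of a feasible subset of $\mathcal Q'$. Set $K=8J^2\kappa(\mathcal Q',\bar P)$ and $\hat v_0=0$.
2. For epochs $e=0,1,\dots$:
   - Put $\Delta_e=2^{-e}$. The *candidates* $\mathcal C_e$ are the feasible sets with $\mathrm{gap}_{\hat v_e}\le\Delta_e$. If their union is feasible, make it the target for the rest of the stage.
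   - Otherwise put $t_e=\lceil C_0J^3\lambda(K/\Delta_e^2+\bar\ell/\Delta_e)\rceil$ and $\Pi_e=\mathrm{Plan}(\hat v_e,\Delta_e,t_e)$. Execute $\Pi_0,\dots,\Pi_e$.
   - Let $\tau_q$ count the rounds of this epoch in which $q$ was outside the target. Let $\tilde v(q)$ be the cost paid for $q$ in those rounds divided by $\tau_q$, or $0$ if $\tau_q=0$. Set $\hat v_{e+1}=\min\{\tilde v,\bar P\}$.

**Computation.** Each greedy step is a knapsack dynamic program with a counter for $|Z_{i-1}\cap\mathcal M|$. The union test is another such program: extend an empirical optimum to a maximal cache, and ask whether some candidate has an element outside it.

To compute $\kappa$, enumerate $|A|$, the overflow (at most $2M$ in a contest), and the query attaining the minimum. Then scan the admissible queries by increasing size, tracking $S(X)$, the number of members of $A$ chosen, and the size of its first half.

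Planning thus occurs $O(\log^2T)$ times, each in time polynomial in $N$ and $M$. It uses $\tilde O(\ell_T)$ counter programs in expectation.

### 4.3 Regret Analysis

**Theorem 1.** *For all sizes, popularities, cost distributions and horizons, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)=O\Big(\sqrt{\kappa_TT}\,\log^5(2MT)+\ell_T\log^9(2MT)\Big).$$
*If every inclusion-maximal cache but one is suboptimal by at least $\Delta_{\min}\in(0,1]$, it also satisfies $\mathrm{Reg}(T)=\tilde O(\ell_T+\kappa_T/\Delta_{\min})$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix any $S,M,P,T$ and any policy, which may be randomized and may know all four. For some Bernoulli cost distributions,*
$$\mathrm{Reg}(T)\ge c\left(\ell_T+\frac{\sqrt{\kappa_TT}}{\log^{9/2}(2M)}\right).$$

The proofs are in Appendices B and C. Together they show that the minimax regret over costs is $\tilde\Theta(\ell_T+\sqrt{\kappa_TT})$. By (1), our coefficient of $\sqrt T$ is smaller than that of Yang et al. (2025) by a factor of at least $\sqrt N$, up to logarithms.

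## 5 EXAMPLES

For unit sizes and $P(q_1)\ge P(q_2)\ge\cdots$, Definition 1 gives
$$\kappa_T=\max\big\{k(M+k)P(q_{M+k}):\ 1\le k\le\min\{M+1,N-M\},\ P(q_{M+k})\ge1/T\big\}.$$
The table takes $T\ge1/p^*$ and omits logarithms and constants depending on $\alpha$.

| Workload | Anonymous (n.d.) | Yang et al. (2025) | Minimax regret |
|---|---|---|---|
| Unit sizes, uniform, $N>2M$ | $MN\sqrt T$ | $\sqrt{MNT}$ | $M\sqrt{T/N}$ |
| Unit sizes, uniform, $N=M+k$, $1\le k\le M$ | $M^2\sqrt T$ | $\sqrt{kMT}$ | $M+\sqrt{kT}$ |
| Unit sizes, Zipf exponent $\alpha>1$, $N>2M$ | $MN^\alpha\sqrt T$ | $\sqrt{MNT}$ | $M+M^{1-\alpha/2}\sqrt T$ |
| One query of size $M$ and popularity $1/3$, and $M$ equally popular unit queries | $M^2\sqrt T$ | $M\sqrt T$ | $M+\sqrt T$ |

In the last row every contest has $|A|\le3$. Taking $X=\mathcal Q$ and $A$ to be the long query gives $\kappa_T\ge1/3$. The short queries can be learned as one group.

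## 6 CONCLUSION

Two explicit quantities determine the regret of size-aware caching with unknown costs on every workload, up to logarithms. We have not optimized the logarithms. Our algorithm needs more solver calls than the $O(\log T)$ stated by Anonymous (n.d.), although, unlike the $O(N\log T)$ of Yang et al. (2025), their number does not scale with $N$. The lower bound allows mean costs near zero, so a known positive floor on costs could make some workloads easier.

## REFERENCES

Anonymous. Harnessing query heterogeneity for cost-effective proactive caching in LLM inference. Manuscript under double-blind review, n.d.

J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA, 2000.

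T. Cuvelier, R. Combes, E. Gourdin. Statistically efficient, polynomial time algorithms for combinatorial semi bandits. 2021. arXiv:2002.07258.

M. Dudík et al. Efficient optimal learning for contextual bandits. UAI, 2011.

P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

P. Erdős, A. Sárközy. Arithmetic progressions in subset sums. *Discrete Math.*, 1992.

E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

J. Kim, M. Vojnović, M. Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS, 2025.

B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

X. Liu et al. Offline learning for combinatorial multi-armed bandits. ICML, 2025a.

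X. Liu et al. Semantic caching for low-cost LLM serving: From offline learning to online adaptation. arXiv:2508.07675, 2025b.

N. Mhaisen, A. Sinha, G. Paschos, G. Iosifidis. Optimistic no-regret algorithms for discrete caching. arXiv:2208.06414, 2022.

T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

H. Yang, H. Xie, D. Lian, E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. Jordan, J. Jiao. On optimal caching and model multiplexing for large model inference. NeurIPS, 2023.

## A STRUCTURE OF NEAR-OPTIMAL CACHES

**Proof of (1).** Take a contest attaining $\kappa_T=|A|\xi$, where $\xi=\min_XP/w_X$. Then $\xi\,w_X(A)\le P(A)\le1$, so $\xi\le1$. Any $\lfloor|A|/2\rfloor$ members of $A$ fit and have popularity at least $1/T$, and $\ell_T\ge1$. Hence $|A|\le3\ell_T$.

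The $\lceil|A|/2\rceil$ smallest members of $A$ each have $w_X\le2w_X(A)/|A|\le2/\kappa_T$. A minimal cover $U$ among them therefore has at least $\kappa_T/2$ elements. A maximal cache containing $X\setminus U$ omits all of $U$. ∎

**Lemma 1 (shrinking).** *Let $0<\gamma\le D=D(X)$. Delete elements of $X$ in increasing order of size until the overflow is at most $\gamma$. If each deleted element has size at most $\gamma$, the remainder $X'$ is infeasible and $w_X\ge\frac{\gamma}{2D}w_{X'}$ on $X'$.*

*Proof.* Each deletion starts from an overflow above $\gamma$, so the overflow stays positive. If $D(X')\ge\gamma/2$, use $w_X\ge(D(X')/D)\,w_{X'}$. Otherwise the last deleted element had size above $\gamma/2$. So do all remaining elements, and $w_X\ge\gamma/(2D)$. ∎

In the rest of this appendix, $\mathcal Q',\bar P,\bar\ell,K$ are as in Algorithm 2, all sets lie in $\mathcal Q'$, and $0\le\omega\le\bar P$.

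**Lemma 2 (surplus).** *Let $S(X)\le2M$ and $\xi=\omega(X)-\mathrm{OPT}(\omega)$.*

*(a) $\xi\le K$.*

*(b) If $X$ is infeasible and $S(X\cap\mathcal Q_i)\ge4D(X)$, then $\xi\le K/|X\cap\mathcal Q_i|$.*

*Proof.* Assume $\xi>0$, so that $1\le D(X)\le M$. Start from $X'=X$. While $X'$ is infeasible and contains some $q$ with $\omega(q)<(\xi/J)w_{X'}(q)$, delete $q$.

The values $w_{X'}(q)$ at the deletions sum to at most $\sum_{h\le D(X)}1/h\le J$. Less than $\xi$ weight is therefore deleted, and $X'$ cannot become feasible. The process ends with overflow $D'>0$ and $\bar P\ge(\xi/J)w_{X'}$ on $X'$.

Observe that if $A$ lies in one size class, any $\lceil|A|/2\rceil$ of its members have total size at least $S(A)/4$.

(b) The deleted size is $D(X)-D'$. So $A=X'\cap\mathcal Q_i$ has $S(A)\ge4D'$ and $S(A)\ge\frac34S(X\cap\mathcal Q_i)$. Thus $(X',A)$ is a contest with $|A|\ge\frac38|X\cap\mathcal Q_i|$, and $\kappa(\mathcal Q',\bar P)\ge|A|\xi/J$.

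(a) Let $s$ be the largest size in $X'$. If $s\le D'/(4J)$, apply Lemma 1 with $\gamma=D'/(4J)$. The remainder has size above $M\ge D'$, so one of its classes has size at least $4\gamma$, and we take that class as $A$. Otherwise apply Lemma 1 with $\gamma=\min\{s,D'\}$ and let $A$ consist of the largest element. Either way we obtain a contest showing $\kappa(\mathcal Q',\bar P)\ge\xi/(8J^2)$. ∎

We record a consequence. Let $\mathcal M,\mathcal M'$ be feasible, $Y\subseteq(\mathcal M'\setminus\mathcal M)\cap\mathcal Q_j$, and $k=|\mathcal M\cap\mathcal Q_j|$. Then
$$\omega(Y)\le K+\mathrm{gap}_\omega(\mathcal M),\qquad\text{and}\qquad k\,\omega(Y)\le16\big(K+k\,\mathrm{gap}_\omega(\mathcal M)\big)\ \text{ if }|Y|\le k.\tag{2}$$
The first bound is (a) for $\mathcal M\cup Y$, and it implies the second when $k<8$. For $k\ge8$, split $Y$ into at most 16 pieces of at most $k/8$ elements. Each piece has size at most $S(\mathcal M\cap\mathcal Q_j)/4$. Its union with $\mathcal M$ is either feasible or satisfies the hypothesis of (b).

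**Lemma 3 (tour).** *Let $0<\Delta\le1$. Let $\mathcal M^1,\dots,\mathcal M^m$ be feasible with $\mathrm{gap}_\omega\le\Delta$. Let $Y_i\subseteq\mathcal Q_j\setminus\mathcal M^i$ be disjoint sets with feasible union. In polynomial time one can list at most $2m$ feasible caches with $\mathrm{gap}_\omega\le4\Delta$ such that each element of $\bigcup Y_i$ is absent from at least one of them. Traversing the list takes*
$$O\big(J\log(8/\Delta)\,(\bar\ell+JK/\Delta)\big)$$
*insertions.*

*Proof.* Call $q$ *heavy* if $\omega(q)\ge\Delta$ and *light* otherwise. Order the light queries by decreasing $\omega/S$. For a feasible heavy set $H$, let $\mathrm{fill}(H,Y)=H\cup(I\setminus Y)$, where $I$ is the longest prefix of this order for which the set fits.

Let $f_Y(x)$ be the fractional knapsack value of the light queries outside $Y$ at capacity $x$. Greedy packing loses at most one light query, so
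$$\omega(\mathrm{fill}(H,Y))\ge\omega(H)+f_Y(M-S(H))-\Delta.$$
Let $H_i$ be the heavy part of $\mathcal M^i$, and put $x_i=M-S(H_i)$.

*Light queries.* We have $\omega(H_i)+f_{Y_i}(x_i)\ge\mathrm{OPT}-\Delta$ and $\omega(H_i)+f_\emptyset(x_i)\le\mathrm{OPT}+\Delta$. Hence $f_\emptyset(x_i)-f_{Y_i}(x_i)\le2\Delta$. The function $f_\emptyset-f_Y$ is nondecreasing, since deleting queries can only lower the marginal density at each capacity.

Let $i_*$ minimize $x_i$. Then
$$\omega(\mathrm{fill}(H_{i_*},Y_i))\ge\omega(H_{i_*})+f_\emptyset(x_{i_*})-3\Delta\ge\mathrm{OPT}-4\Delta.$$
List these $m$ caches by increasing prefix length. Their union has at most $2\bar\ell$ elements. Only members of $\bigcup Y_i$ can be reinserted, each at most once. This takes at most $3\bar\ell$ insertions.

*Heavy queries.* Initialize $R_i$ as the heavy part of $Y_i$, and call $\lfloor\omega(R_i)/\Delta\rfloor$ its *level*. While some $R_i$ is nonempty, do the following.

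1. Among the sets of highest level, choose $R_{i_0}$ of smallest size. Put $A=R_{i_0}$ and create the *base* $B=\mathrm{fill}(H_{i_0},\emptyset)$. It omits $A$ and has gap at most $2\Delta$.
2. For each other $R_i$ of this level with $R_i\subseteq B$, create $(B\setminus R_i)\cup A$ and empty $R_i$. This cache is feasible and has gap at most $3\Delta$.
3. Replace every $R_i$ by $R_i\cap B$.

Each index creates at most one cache. An element leaves $R_i$ only when a created cache omits it. Every set of the top level loses a heavy element, so the bases have distinct levels. The sets $A$ are disjoint, and each base contains the sets $A$ of all later bases.

Visit each base together with its swaps. Leaving the bases and returning to them takes at most $\sum|Y_i|\le\bar\ell$ insertions in total. By the triangle inequality, it remains to bound the moves between bases.

Group the bases into $O(J\log(8/\Delta))$ buckets, with level in $[\zeta,2\zeta)$ and $S(A)\in[y,2y)$ for powers of two $\zeta,y$. Visit each bucket by increasing prefix length, which takes at most $\bar\ell$ light insertions. A bucket has $h\le\zeta$ bases. If $h\le9$ it costs $O(\bar\ell)$, so assume $h\ge10$.

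For each base, $\omega(B\cup A)-\mathrm{OPT}\ge\zeta\Delta/2$, and the overflow of $B\cup A$ is below $2y$. Lemma 2(b) gives
$$S(B\cap\mathcal Q_i)\ge8y\quad\Longrightarrow\quad|B\cap\mathcal Q_i|\le2K/(\zeta\Delta).\tag{3}$$
The earliest base of the bucket contains $h-1\ge8$ of its sets $A$, all in $\mathcal Q_j$. So (3) implies $h\le4K/(\zeta\Delta)$.

Consider a move $B\to B'$ where $B$ is not among the last eight bases created in the bucket. If $S(B'\cap\mathcal Q_i)\ge8y$, then (3) bounds the insertions in class $i$. Otherwise, removing eight of the bucket's sets $A$ from $B$ makes room for $(B'\setminus B)\cap\mathcal Q_i$. That set therefore has weight at most $2\Delta+16\zeta\Delta$, and so has at most $17\zeta$ heavy elements.

The bucket costs at most
$$O(\bar\ell)+hJ\big(2K/(\zeta\Delta)+17\zeta\big)=O(\bar\ell+JK/\Delta).\qquad∎$$

## B PROOF OF THEOREM 1

Fix a stage with $n\le T$.

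**Step 1: frequent queries.** Let $\mu_q=(n-1)P(q)$. If $\mu_q\ge8\lambda$, Chernoff bounds place the count of $q$ in $[\mu_q/2,2\mu_q]$ except with probability $2e^{-\lambda}$. There are at most $n$ such queries. If $\mu_q<8\lambda$, the count reaches $x=32\lambda$ with probability at most $(e\mu_q/x)^x\le\mu_qe^{-\lambda}$.

Outside an event of probability $3ne^{-\lambda}$, we therefore have $P\ge1/n$ and $2P\le\bar P\le8P$ on $\mathcal Q'$, and $nP\le128\lambda$ elsewhere. Consequently
$$\bar\ell\le\ell_T,\qquad K\le64J^2\kappa_T,\qquad n\,v(\mathcal M^*\setminus\mathcal Q')\le128\lambda\ell_T.\tag{4}$$
Let $\mathcal M^\circ$ be optimal within $\mathcal Q'$, and write $\mathrm{gap}=\mathrm{gap}_v$ within $\mathcal Q'$.

**Step 2: coverage of a plan.** Consider a plan with parameters $\Delta,t$ whose candidates all have true gap at most $2\Delta$. Fix a class $j$ and put $\rho(q)=i$ for $q\in Y_i$. The plan omits $q$ for at least $t/\rho(q)$ rounds.

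Let $\mathcal M$ be a candidate, $k=|\mathcal M\cap\mathcal Q_j|$, and $U_i=Z_i\setminus\mathcal M$. The first greedy choice gives $|Z_1|\le k$. The disjoint subsets $Y_2,\dots,Y_i,Z_i$ of $Z_1$ each have at least $|U_i|$ elements, so $|U_i|\le k/i$. Every $q\in\mathcal Q_j\setminus\mathcal M$ is eventually removed, and
$$\rho(q)=1+|\{i\ge1:q\in U_i\}|\le k+1.$$

Put $V=17(K+2\bar\ell\Delta)$. Let $Y=(\mathcal M'\setminus\mathcal M)\cap\mathcal Q_j$ for another candidate $\mathcal M'$. Applying (2) to $Y$ and to each $U_i\subseteq\mathcal M^1$ gives
$$\sum_{q\in Y}\rho(q)\le|Y|+kJ,\qquad\sum_{q\in Y}v(q)\rho(q)\le V,\qquad k\,v(Y)\le V\ \text{ if }|Y|\le k.\tag{5}$$

**Step 3: accuracy.** Define $\mathrm{err}_e(\mathcal M)=(\hat v_e-v)(\mathcal M)-(\hat v_e-v)(\mathcal M^\circ)$. We show inductively that, with probability $1-O(1/n)$, every epoch $e\ge1$ that is reached satisfies
$$|\mathrm{err}_e(\mathcal M)|\le\tfrac14\max\{\Delta_e,\mathrm{gap}(\mathcal M)\}\quad\text{for all feasible }\mathcal M.\tag{6}$$
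Inequality (6) gives $\mathrm{OPT}(\hat v_e)-\hat v_e(\mathcal M^\circ)\le\Delta_e/4$, and it implies
$$\mathrm{gap}(\mathcal M)\le\Delta_e/2\ \Rightarrow\ \mathcal M\in\mathcal C_e,\qquad\mathrm{gap}(\mathcal M)\le\max\{\Delta_e,\tfrac43\mathrm{gap}_{\hat v_e}(\mathcal M)\}.\tag{7}$$
Both statements in (7) are trivial for $e=0$.

Assume (7) for all indices $f\le e$, and condition on the history before epoch $e$. The targets of that epoch are then fixed. For a fixed set $Y$ with all $\tau_q>0$, $\tilde v(Y)$ is a sum of independent terms, one per round. It has mean $v(Y)$ and variance at most $\sum_Yv(q)/\tau_q$. By Bernstein's inequality, except with probability $2e^{-\lambda}$,
$$|\tilde v(Y)-v(Y)|\le\sqrt{2\lambda\sum_{q\in Y}v(q)/\tau_q}+\lambda\max_{q\in Y}1/\tau_q.\tag{8}$$

For each $f\le e$, class $j$ and attainable count $k$, fix a *reference* $R\in\mathcal C_f$ with $|R\cap\mathcal Q_j|=k$. Apply (8) to all singletons with $\tau_q>0$ and to the sets $(R\setminus\mathcal M^\circ)\cap\mathcal Q_j$ and $(\mathcal M^\circ\setminus R)\cap\mathcal Q_j$. There are $O(n^2M^2)$ such events in the stage, so the total failure probability is $O(1/n)$. The singleton bounds give $\tilde v(q)\le2v(q)+2\lambda/\tau_q$. Clipping at $\bar P$ therefore changes coordinate $q$ by at most $2\lambda/\tau_q$.

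Take $\mathcal M\in\mathcal C_f$ and a class $j$, and let $R$ be the reference with the same count $k$. The class-$j$ part of $\mathrm{err}_{e+1}(\mathcal M)$ is a signed sum of errors on four sets: the two differences between $\mathcal M$ and $R$, and the two between $R$ and $\mathcal M^\circ$. All three caches belong to $\mathcal C_f$, and epoch $e$ executes $\Pi_f$, so (5) applies with $\Delta=\Delta_f$.

The first two sets have at most $k$ elements. For them, sum the singleton bounds and use Cauchy–Schwarz with the first and third parts of (5). For the other two, use (8) with the second part of (5). Including clipping, each of the four errors is at most
$$2\sqrt{\lambda JV/t_f}+6\lambda J\bar\ell/t_f.$$
Summing over classes gives $|\mathrm{err}_{e+1}(\mathcal M)|\le\Delta_f/16$ when $C_0$ is large enough.

For an arbitrary feasible $\mathcal M$, take the largest $f\le e$ with $\mathcal M\in\mathcal C_f$. It exists because $\mathcal C_0$ contains every feasible set. Either $f=e$, or (7) gives $\mathrm{gap}(\mathcal M)>\Delta_f/4$. In both cases (6) follows for $e+1$.

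**Step 4: summation.** Each insertion causes at most one miss on a target query. The regret is therefore bounded by the expected sum of the targets' suboptimalities and the number of such misses. This sum is at most $2n$ in a stage, so the failure events contribute $O(1)$.

On the good event, a feasible union of candidates contains $\mathcal M^\circ$, so committing to it costs at most $\bar\ell$. A plan $\Pi_f$ has at most $\bar\ell+1$ greedy steps per class and lasts between $t_f$ and $5J^2t_f$ rounds. Its targets have gap at most $6\Delta_f$, by Lemma 3 and (7).

Let $E$ be the last epoch that begins executing plans. Since $t_f\ge2^f$, we have $E=O(\lambda)$. With the insertion bound of Lemma 3, one execution of $\Pi_f$ costs $O(J^5\lambda(K/\Delta_f+\bar\ell))$. Summing over $f\le e\le E$ and using (4), the stage costs
$$O\big(J^5\lambda\,(K/\Delta_E+\lambda^2\ell_T)\big).\tag{9}$$
If $E=0$, then $K=O(J^2\ell_T)$ by (1). Otherwise $t_{E-1}\le n$ gives $K/\Delta_E=O\big(\sqrt{Kn/(J^3\lambda)}\big)$. Since $J=O(\lambda)$, the stage costs $O(\lambda^5\sqrt{\kappa_Tn}+\lambda^8\ell_T)$. Summing over stages proves the first bound.

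For the second bound, a stage with $n\le256\lambda\ell_T/\Delta_{\min}$ has $\sqrt{\kappa_Tn}=\tilde O(\ell_T+\kappa_T/\Delta_{\min})$. In any other stage, (4) and (7) show that once $\Delta_e\le\Delta_{\min}/4$, every candidate is globally suboptimal by less than $\Delta_{\min}$. All candidates then lie in the unique optimal maximal cache, and the algorithm commits. Hence $\Delta_E>\Delta_{\min}/4$ in (9). ∎

## C PROOF OF THEOREM 2

We first turn a contest into many exactly tied caches. Approximate ties would not suffice, because $T$ can be arbitrarily large.

A *$(u,g,p)$-tie* consists of weights $0\le\psi\le P/2$ and $g\ge2u\ge2$ disjoint *blocks*, each of weight $p>0$, such that:

- (i) $\psi(\mathcal Q\setminus\mathcal M)\ge up$ for every feasible $\mathcal M$;
- (ii) removing any $u$ blocks from the support of $\psi$ leaves a feasible set.

**Lemma 4.** *Let $r=2J+2$. If $\kappa_T>0$, there is a tie with $g\le3\ell_T$ and $ugp=\Omega(\kappa_T/r^9)$.*

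*Proof.* Take a contest $(X,A)$ attaining $\kappa_T=n\xi$, where $n=|A|\le3\ell_T$ and $P\ge\xi w_X$ on $X$. Put $D=D(X)$. Weights not specified below are zero.

*A single query.* Suppose $A=\{q\}$. Since $q$ fits alone, $X\setminus\{q\}$ contains a cover. Let $Z$ be such a cover minimizing $w_X(Z)$. Adding elements until their $w_X$-weight reaches 1 shows that $1\le w_X(Z)<2$. Put $\psi=\xi w_X/4$ on $X\setminus\{q\}$ and $\psi(q)=\psi(Z)$. The blocks $\{q\}$ and $Z$ give a tie with $u=1$, $g=2$ and $p\ge\xi/4$.

Now let $n\ge2$. Sort $X$ by size, and let $x_1,\dots,x_n$ be the members of $A$ in that order. Put $i^*=\lfloor3n/4\rfloor\ge\lceil n/2\rceil$ and $s^*=S(x_{i^*})$.

*Large queries.* Suppose $s^*\ge D/(300r^6)$. Apply Lemma 1 with $\gamma=\min\{s^*,D\}$. Only elements preceding $x_{i^*}$ are deleted, because $x_1,\dots,x_{i^*}$ form a cover. On the remainder $X'$, put $\psi=p\,w_{X'}$ with $p=\xi\gamma/(4D)$. Each of $x_{i^*},\dots,x_n$ covers $X'$ alone. These singletons give a tie with $u=1$ and $g\ge\max\{2,n/4\}$.

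*Small queries.* Suppose $s^*<D/(300r^6)$, which forces $n>300r^6$. At least $n/5$ indices lie in $(\lceil n/2\rceil,i^*]$. Among the corresponding queries, choose a set $A_0$ in one size class $[a,2a)$ with $|A_0|\ge n/(3r)$. The queries $x_1,\dots,x_{\lceil n/2\rceil}$ form a cover and have sizes below $2a$. Thus $k=D/a$ satisfies $300r^6\le k\le2n$. Set
$$u=\lfloor k/(300r^6)\rfloor,\qquad L=12ur^2.$$

**Step 1: switches.** Call a set of queries *dissociated* if its subsets have distinct total sizes. Such a set has fewer than $r$ elements, since $2^r>rM+1$. If $H$ is a maximal dissociated subset of some set, every size in that set is a $\{-1,0,1\}$-combination of the sizes in $H$.

Successively remove $24ur^4$ maximal dissociated subsets from $A_0$. This removes at most $24ur^5\le n/(6r)$ queries, so the remainder $F$ has $|F|\ge n/(6r)$. Let $b\in\mathbb Z^d$, with $d<r$, list the sizes in a maximal dissociated subset of $F$. For $q\in F$, write $S(q)=\langle c_q,b\rangle$ with $c_q\in\{-1,0,1\}^d$.

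For any $i$, each removed subset contains two sets whose sizes differ by $b_i$. A *switch* for $b_i$ selects one of these two sets. Give each $b_i$ its own $2rL$ switches, with half initially in each position. By flipping switches, we can subtract $\langle c,b\rangle$ from the initial selected size for any integer vector with $\|c\|_\infty\le rL$.

**Step 2: blocks.** The sunflower lemma (Erdős & Rado, 1960) states that among more than $r!(g-1)^r$ distinct $r$-element sets, there are $g$ whose pairwise intersections all coincide.

Put $g=\lfloor|F|/(2r^2)\rfloor$, so that $g\ge n/(24r^3)\ge2u$. At least $\binom{|F|}{r}2^{-r}\ge(rg)^r$ of the $r$-element subsets of $F$ share one total size. Removing the common intersection from a sunflower among them gives $g$ disjoint nonempty blocks. Each has at most $r$ elements, and all have the same size $\beta$.

**Step 3: reducing the slack.** The sets selected by the switches, together with $u$ blocks, have size at most $50aur^5\le D$. Let $W$ be the union of the selected sets. Add $x_1,x_2,\dots$ to $W$ until the slack
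$$\sigma=S(W)+u\beta-D$$
is nonnegative. Then $0\le\sigma<2a\le2^J$.

While $\sigma>0$, look for an integer vector $c$ with $\|c\|_\infty\le L$ and a set $E\subseteq X\setminus(A_0\cup W)$ such that
$$0\le\sigma-\langle c,b\rangle+S(E)\le\sigma/2.\tag{10}$$
If they exist, add $E$ to $W$ and flip switches to subtract $\langle c,b\rangle$ from $S(W)$. This happens at most $J\le r$ times, so the switches suffice. At the end, either $\sigma=0$ or (10) has no solution.

**Step 4: making the slack worthless.** Call $c\in\mathbb Z^d$ *short* if $\|c\|_\infty\le L/(2r)$ and $|\langle c,b\rangle|\le\sigma$. We construct $\eta\in\mathbb R^d$ with
$$\|\eta\|_1\le r\sigma/L,\qquad\langle c,b-\eta\rangle=0\ \text{ for all short }c.\tag{11}$$
If $\sigma=0$, take $\eta=0$. Otherwise, (10) with $E=\emptyset$ shows that no integer vector with $\|c\|_\infty\le L$ has $|\langle c,b\rangle|\in[\sigma/2,\sigma]$.

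Let $\mathcal V$ be the real span of the short vectors, and choose a basis $c^1,\dots,c^{d'}$ of short vectors. Take $z=\sum\alpha_ic^i$ with $\|z\|_\infty\le L/2$. As $\theta$ runs from 0 to 1, round the coefficients $\theta\alpha_i$ toward zero, updating one at a time. This gives a walk from $0$ with steps $\pm c^i$. It stays within $d'L/(2r)\le L/2$ of the segment $[0,z]$, and hence has norm at most $L$.

Each step changes $\langle\cdot,b\rangle$ by less than $\sigma/2$, so the walk cannot cross the forbidden interval. Its endpoint thus has $|\langle\cdot,b\rangle|<\sigma/2$. Restoring the fractional parts gives $|\langle z,b\rangle|\le(1+d')\sigma/2\le r\sigma/2$.

The functional $\langle\cdot,b\rangle$ therefore has norm at most $r\sigma/L$ on $(\mathcal V,\|\cdot\|_\infty)$. Extending it to $\mathbb R^d$ by the Hahn–Banach theorem yields $\eta$.

**Step 5: weights.** Define
$$\varphi(q)=\langle c_q,b-\eta\rangle\ \text{ on }F,\qquad\varphi(q)=4\min\{S(q),D\}\ \text{ on }X\setminus(F\cup W).$$
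By (11), $|\varphi-S|\le a/2$ on $F$. The coefficient sums of two blocks differ by a short vector, so all blocks have the same weight $\varphi_0\ge a/2$. Put $\psi=\xi\varphi/(8D)$. Then $\psi\le\xi w_X/2\le P/2$, and each block has weight $p\ge\xi/(16k)$. Hence $ugp=\Omega(n\xi/r^9)$. Property (ii) holds because $\sigma\ge0$.

For (i), let a feasible cache omit $Z$ from $F$ and $E$ from $X\setminus(F\cup W)$. Then $S(Z)+S(E)\ge u\beta-\sigma$. Let $Z_0$ be a union of $u$ blocks, so $\varphi(Z_0)\le\frac52aur\le D$. We must show that $\varphi(Z_0)-\varphi(Z)\le\varphi(E)$. This is immediate if $|Z|\ge5ur$ or if $E$ contains a query of size at least $D$.

Otherwise, $c=\sum_{Z_0}c_q-\sum_Zc_q$ has $\|c\|_\infty\le6ur=L/(2r)$. Put $m=\langle c,b\rangle\le\sigma+S(E)$. Then
$$\varphi(Z_0)-\varphi(Z)=m-\langle c,\eta\rangle,\qquad|\langle c,\eta\rangle|\le\sigma/2.$$
The difference is zero if $|m|\le\sigma$ and negative if $m<-\sigma$.

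If $m>\sigma$, then $S(E)\ge\sigma/2$. Indeed, a smaller $E$ would avoid $A_0$, whose sizes exceed $\sigma/2$, and $(c,E)$ would solve (10). The difference is therefore at most $S(E)+\frac32\sigma\le4S(E)=\varphi(E)$. ∎

**Lemma 5.** *Given a $(u,g,p)$-tie, every policy has regret $\Omega(\min\{upT,\sqrt{ugpT}\})$ for some Bernoulli costs.*

*Proof.* Put $\varepsilon=\min\{1/2,\sqrt{g/(240upT)}\}$. Mark each block independently with probability $\pi=u/(10g)\le1/20$. Give $q$ a Bernoulli cost of mean $\psi(q)/P(q)$, or $0$ if $\psi(q)=0$. Multiply this mean by $1-\varepsilon$ if $q$ lies in a marked block.

By Markov's inequality, a marked block is accompanied by at least $u$ other marked blocks with probability at most $1/10$. So the number $H$ of marked blocks satisfies $\mathbb E\min\{u,H\}\ge0.09u$.

For a block $G$, let $O_G=\sum_t\psi(G\setminus\mathcal M_t)/p\in[0,T]$. Let $\mathbb E_G^1$ and $\mathbb E_G^0$ condition on $G$ being marked and unmarked. By (i),
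$$\Gamma=\mathbb E\sum_t\big(\psi(\mathcal Q\setminus\mathcal M_t)/p-u\big)\ge0.$$
By (ii), the optimal cache pays at most $up-\varepsilon p\min\{u,H\}$ per round. The regret averaged over the marks is therefore at least
$$p\Gamma+\varepsilon p\Big(0.09uT-\pi\sum_G\mathbb E^1_GO_G\Big).\tag{12}$$
If $\Gamma\ge uT/10$, this is at least $upT/20$. Otherwise,
$$\sum_G\mathbb E_G^0O_G\le\frac{uT+\Gamma}{1-\pi}\le1.2uT\le0.6gT.$$

For $\mu,\varepsilon\le1/2$ we have $\mathrm{KL}(\mathrm{Ber}(\mu)\,\|\,\mathrm{Ber}((1-\varepsilon)\mu))\le4\varepsilon^2\mu$. Costs are observed only on misses. By the chain rule and convexity, the divergence between the laws of the history with $G$ unmarked and marked is at most $4\varepsilon^2p\,\mathbb E_G^0O_G$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_G\mathbb E_G^1O_G\le0.6gT+\varepsilon T\sqrt{2.4\,ugpT}\le0.7gT.$$
Thus (12) is at least $\varepsilon upT/50$. ∎

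**Proof of Theorem 2.** First give cost 1 to a feasible set $\mathcal M$ attaining $\ell_T$, and cost 0 to all other queries. The optimal cache pays nothing, while every first arrival is a miss. The regret is at least
$$\sum_{q\in\mathcal M}\big(1-(1-P(q))^T\big)\ge\ell_T/2.$$
If $\kappa_T>0$, take the tie of Lemma 4. When $upT\ge g$, Lemma 5 gives regret $\Omega(\sqrt{ugpT})$. When $upT<g$, we have $\sqrt{ugpT}<g\le3\ell_T$, so the first instance gives the same bound. Since $ugp=\Omega(\kappa_T/r^9)$, the worse of the two instances proves the theorem. ∎
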